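# Generalization of Self-Consistent Scenario Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed points of the empirical best-response operator of performative scenario optimization. These are decisions that solve the scenario program formed by the reactions of $N$ sampled agents to the decision itself. We ask whether at least one of them is safe for the whole population. For scalar decisions, one always satisfies the classical scenario bound. In every dimension $d\ge2$, all of them can have risk close to one. Their number on the observed sample restores a guarantee. The sample size needed to ensure, with confidence $1-\beta$, that one of at most $M$ fixed points has risk at most $\varepsilon$ is

$$\Theta_d\!\left(\varepsilon^{-1}\,\ln^{1-1/d}(2M/\beta)\,\ln^{1/d}(2/\beta)\right).$$

No Lipschitz, contraction or nondegeneracy condition is required. A fixed point that is unique on the observed sample obeys the classical bound in the mean but not in the tail: up to a factor $\ln d$, the dimension multiplies $\ln(1/\beta)$ instead of being added to it. All lower bounds hold for a performative hard-margin SVM.

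## I. Introduction

A decision that changes the behavior of a population is often tried first on a panel, such as a group of pilot users or a red team. The designer deploys a decision, records the panel's reactions, and solves a scenario program. The process is at rest when the program returns the deployed decision. That decision is then released to agents outside the panel, who react to it as well. We ask whether any such resting point can be trusted.

Zhu and Han [1] brought performativity [2] into chance-constrained optimization through an empirical best-response operator $\Phi_N$. Their finite-sample guarantee is the classical one [3], [4]: for a deployment $x$ fixed before sampling, the risk of $\Phi_N(x)$ under the distribution induced by $x$ exceeds $\varepsilon$ with probability at most

$$\sum_{i=0}^{d-1}\binom Ni\varepsilon^i(1-\varepsilon)^{N-i}.\tag{1}$$

This does not cover a fixed point of $\Phi_N$, where the deployment depends on the sample.

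The closest result is that of Paccagnan and Campi [5], who bound the self-induced risk of solutions to sampled quasi-variational inequalities. They assume nondegeneracy, and uniqueness for every sample of every size. Fabiani, Margellos and Goulart [6] allow multiple solutions for pseudomonotone variational inequalities whose constraints do not react to the decision. Guarantees based on support subsamples [7], including the recent sharp bounds of Calafiore [8], need a small subsample that determines the decision. Here $d$ agents suffice to justify a fixed point, but they may justify many others too, so they do not determine it. Rodemann et al. [9] bound the excess risk of retraining on a reacting sample, assuming Wasserstein sensitivity and strong convexity.

We use only the number of fixed points of the observed problem, and assume no bound on that number for other samples. There are three contributions.

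- **A guarantee from counting.** With the sample size in the abstract, the best of at most $M$ fixed points is safe (Theorem 1). If the violation sets have VC dimension $D$, the dependence on $D$ is $D^{1-1/d}$, whereas the uniform-convergence bound is linear in $D$.
- **Matching lower bounds.** For $d\ge2$, no guarantee depending only on $N$ and $d$ exists (Theorem 2). For each such $d$, Theorem 1 is sharp jointly in $M$, $\varepsilon$ and $\beta$ (Theorem 3).
- **The value of observed uniqueness.** For $M=1$, the worst-case tail has exponent $\varepsilon N/d$, up to a factor $\ln d$. Hence (1) fails even when the observed fixed point is unique (Theorem 4).

Several ingredients have precedents. Repeated deletion of basis constraints appears in Matoušek [10]. The exponent $1-1/d$ is the threshold for a random sample to contain one of many disjoint $d$-sets, as used by Katz and Trevisan [11]. The case $M=1$ parallels the count of isolated satisfying assignments, and the associated block examples, of Paturi, Pudlák and Zane [12]. A gap between mean and tail guarantees is known for one-inclusion learners [13].

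## II. Preliminaries and Problem Statement

### A. Self-Consistent Scenario Solutions

Each agent has a type $\omega$ drawn from a probability space $(\Omega,\mathcal F,P)$. When $x\in X$ is deployed, the agent produces the scenario $T(x,\omega)$. Thus the induced distribution $\mathbb P_x$ is a pushforward of $P$, as in the case study of [1]. Given an objective $f$, a constraint function $g$ and a threshold $\gamma$, write

$$G(y,x,\omega)=g(y,T(x,\omega))-\gamma .$$

**Assumption 1 (Regularity).** The following hold throughout.

(A1) $X\subset\mathbb R^d$ is nonempty, compact and convex, and $f$ is continuous and convex.

(A2) $G$ is measurable in $\omega$, continuous in $(y,x)$ and convex in $y$.

(A3) Some $\bar y\in X$ satisfies $G(\bar y,x,\omega)<0$ for all $x,\omega$.

A type $\omega$ *violates* $x$ if $G(x,x,\omega)>0$. The *risk* of $x$ is

$$V(x)=P(G(x,x,\omega)>0)=\mathbb P_x(g(x,\xi)>\gamma).$$

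**Definition 1 (Self-consistent solution).** For a finite family of types $(\omega_i)_{i\in S}$, let

$$\Phi_S(x)=\arg\min\{f(y):y\in X,\ G(y,x,\omega_i)\le0\ \ \forall i\in S\}.$$

The set of self-consistent solutions is $E(S)=\{x\in X:x\in\Phi_S(x)\}$.

For a panel of $N$ independent types, denote this set by $E_N$, and put $V_N^{\min}=\min_{x\in E_N}V(x)$. We seek distribution-free bounds on the probability of

$$\mathcal B_{M,\varepsilon}=\{|E_N|\le M,\ V_N^{\min}>\varepsilon\}.$$

As usual for a posteriori certificates, this is a joint event: the count is at most the prescribed $M$, and yet no solution is safe.

### B. Existence and Bases

**Proposition 1 (Existence and bases).** The set $E(S)$ is nonempty and compact. Every $x\in E(S)$ has a *basis*, meaning a set $I\subseteq S$ with $|I|\le d$ such that $x\in E(S')$ whenever $I\subseteq S'\subseteq S$.

*Proof.* The values of $\Phi_S$ are nonempty, compact and convex. Let $x_n\to x$ and $y_n\to y$ with $y_n\in\Phi_S(x_n)$. Then $y$ is feasible at $x$. If $z$ is feasible at $x$ and $\lambda\in(0,1]$, the point $z_\lambda=(1-\lambda)z+\lambda\bar y$ is strictly feasible at $x$, hence feasible at $x_n$ for large $n$. So $f(y)\le f(z_\lambda)$, and letting $\lambda\to0$ gives $y\in\Phi_S(x)$. The graph is therefore closed, and Kakutani's theorem gives the first claim.

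Let $x\in E(S)$. The convex sets $C_0=\{y\in X:f(y)<f(x)\}$ and $C_i=\{y\in X:G(y,x,\omega_i)\le0\}$, $i\in S$, have empty intersection. By Helly's theorem, as in [3], some subfamily of at most $d+1$ of them has empty intersection. It includes $C_0$, because $x$ lies in all the other sets. Its remaining indices form a basis. ∎

The function $V$ is lower semicontinuous by Fatou's lemma, so the minimum $V_N^{\min}$ is attained. By (A3), optimality can be tested against the strictly feasible points of a countable dense subset of $X$. This makes $E_N$ a random compact set, and the events considered below are measurable.

## III. Risk Guarantees

### A. A Deletion Argument

We first embed the panel in a larger pool and search the pool for a solution whose basis lies in the panel.

**Proposition 2 (Few violators in a pool).** Fix $N+m$ types, with $N\ge d$, and an integer $1\le K\le m$. Let $S$ be a uniformly random set of $N$ of their indices, and put $p=\binom Nd/\binom{N+m}d$. With probability at least $1-(1-p)^K$, some $x\in E(S)$ is violated by fewer than $K$ members of the pool.

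*Proof.* Start with $U$ equal to the whole pool. In each round, choose $x\in E(U)$ and a basis $I$ by a fixed rule. Inspect the previously uninspected members of $I$ one at a time, asking whether they belong to $S$. At the first negative answer, delete that member from $U$ and begin a new round. If there is no negative answer, stop.

On stopping we have $I\subseteq S\subseteq U$. So $x\in E(S)$, and only deleted members can violate $x$. It remains to bound the probability of at least $K$ deletions.

After stopping, inspect the remaining indices in a fixed order. Each index inspected is determined by the earlier answers, so the answers form a uniformly random word with $N$ positive and $m$ negative letters. The negative letters cut it into positive runs of lengths $n_1,\dots,n_{m+1}\ge0$. Their law $Q_N$ is uniform over the nonnegative integer vectors with sum $N$. Put $A_j=\{n_1,\dots,n_j<d\}$. If $K$ deletions occur, then $A_K$ holds.

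Subtracting $d$ from $n_j$ shows that $Q_N(n_j\ge d)=p$ and

$$Q_N(A_{j-1}\mid n_j\ge d)=Q_{N-d}(A_{j-1})\ge Q_N(A_{j-1}).$$

The inequality holds because $Q_N$ is the law of the draw counts after $N$ steps of a Pólya urn started with one ball of each of $m+1$ colors, and these counts never decrease. Hence $Q_N(A_j)\le(1-p)Q_N(A_{j-1})$, and $Q_N(A_K)\le(1-p)^K$. ∎

### B. The Counting Bound

For an integer $M\ge1$ and $\varepsilon,\beta\in(0,1)$, define

$$\ell=\ln\frac2\beta,\qquad L=\ln\frac{2M}\beta,\qquad \Lambda=L^{1-1/d}\,\ell^{1/d}.$$

**Theorem 1 (The best of $M$ solutions).** We have $\Pr(\mathcal B_{M,\varepsilon})\le\beta$ whenever

$$N\ge d+\frac{10\Lambda}{\varepsilon}\left(1+\frac d{\ln(4L/\ell)}\right).\tag{2}$$

In particular, $N\ge d+20d\Lambda/\varepsilon$ suffices.

*Proof.* Put $m=\lceil8L/\varepsilon\rceil\le10L/\varepsilon$, $K=\lceil\varepsilon m/2\rceil\ge4L$ and $\rho=4L/\ell$. The inequality $(1-e^{-s})^{-1}\le1+1/s$, with $s=(\ln\rho)/d$, and (2) give

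$$\frac m{\rho^{1/d}-1}\le m\rho^{-1/d}\left(1+\frac d{\ln\rho}\right)\le N-d .$$

Therefore $p\ge(1+m/(N-d))^{-d}\ge1/\rho$, and $(1-p)^K\le e^{-\ell}=\beta/2$.

For the analysis, draw $m$ further independent types. By exchangeability and Proposition 2, with probability at least $1-\beta/2$ some $x\in E_N$ is violated by fewer than $\varepsilon m/2$ of them.

Now condition on a panel in $\mathcal B_{M,\varepsilon}$. It has at most $M$ solutions, each with risk above $\varepsilon$. By Chernoff's bound, the probability that one of them has so few violators is at most $Me^{-\varepsilon m/8}\le\beta/2$. Adding the two probabilities proves the claim. ∎

**Corollary 1 (Observed uniqueness).** For $N\ge d$,

$$\mathbb E\big[V_N^{\min}\,\mathbf 1\{|E_N|=1\}\big]\le\frac d{N+1},\qquad 
\Pr(\mathcal B_{1,\varepsilon})\le2\exp\left(-\frac{\varepsilon(N-d)}{20d}\right).$$

*Proof.* The expectation is the probability that the solution is unique and a fresh type violates it. Proposition 2 with $m=K=1$ bounds this by $1-p=d/(N+1)$. The tail bound is Theorem 1 with $\Lambda=\ell$. ∎

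For example, Corollary 1 certifies the limit of retraining whenever the retraining map is a contraction on the observed panel. It need not be a contraction on any subpanel or on the population.

**Corollary 2 (An a priori bound).** Suppose the sets $\{\omega:G(x,x,\omega)>0\}$, $x\in X$, have VC dimension at most $D$, where $D\ge1$. There is an absolute constant $C$ such that $\Pr(V_N^{\min}>\varepsilon)\le\beta$ whenever

$$N\ge\frac{Cd}{\varepsilon}\big(D\ln(2/\varepsilon)+\ell\big)^{1-1/d}\,\ell^{1/d}.$$

*Proof.* We use the relative deviation inequality [14] together with Sauer's lemma. For $m\ge D$, the probability that some set in the class has measure above $\varepsilon$ but contains fewer than $\varepsilon m/2$ of $m$ independent points is at most $4(2em/D)^De^{-\varepsilon m/16}$. Take $L=C'(D\ln(2/\varepsilon)+\ell)$ and $m=\lceil8L/\varepsilon\rceil$. For a large absolute constant $C'$, the bound is at most $\beta/2$. Repeat the proof of Theorem 1 with this $L$, using this estimate in place of the union bound. ∎

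### C. Scalar Decisions

For $d=1$, the quantity $\Lambda$ does not depend on $M$. In that case no count is needed.

**Proposition 3 (Dimension one).** If $d=1$, then $\Pr(V_N^{\min}>\varepsilon)\le(1-\varepsilon)^N$.

*Proof.* Let $y_0$ minimize $f$ on $X$. By reflection, assume $y_0\le\bar y$. Let $t(\omega)$ be the supremum of the points of $[y_0,\bar y]$ that $\omega$ violates, or $y_0$ if there are none. By continuity and (A3), each such point is strictly below $t(\omega)$. Hence no panel member violates $x^\star=\max_it(\omega_i)$, and $V(x^\star)\le P(t>x^\star)$. Since $x^\star$ is the maximum of $N$ independent copies of $t$, the last quantity exceeds $\varepsilon$ with probability at most $(1-\varepsilon)^N$.

If $x^\star=y_0$, then $x^\star\in E_N$. Otherwise $G(x^\star,x^\star,\omega_i)=0$ for a maximizing index $i$. Convexity and (A3) then make every $y<x^\star$ infeasible at $x^\star$. As $f$ is nondecreasing to the right of $y_0$, again $x^\star\in E_N$. ∎

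## IV. A Geometric Model of the Performative SVM

From now on $d\ge2$. An *SVM instance* is a problem satisfying Assumption 1 with

$$f(y)=\tfrac12\|y\|^2,\qquad g(y,\xi)=1-\langle y,\xi\rangle,\qquad\gamma=0.$$

This is the guardrail program of [1], with the label absorbed into $\xi$ and a general continuous response. To prove lower bounds we must control every fixed point of a panel. Fixed points cannot all be removed, so we move them to places where unsampled types are violators.

### A. Designs and Their Realization

Let $H=\{w\in\mathbb R^d:\sum_iw_i=0\}$, let $\pi$ be the orthogonal projection onto $H$, and let $u=\mathbf 1/\sqrt d$.

**Definition 2 (Design).** A *design* on a finite set $U$ of types assigns to each $i\in U$ a continuous *height* $h_i:H\to[0,\infty)$ and a continuous *field* $a_i:H\to H$, such that $h_i(w)=0$ and $a_i(w)=w$ outside a bounded set. For nonempty $S\subseteq U$, put $h_S=\max_{i\in S}h_i$. A point $w$ is a *rest point* of $S$ if

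$$0\in\operatorname{conv}\{a_i(w):i\in S,\ h_i(w)=h_S(w)\}.$$

Its *violators* are the types $j\in U$ with $h_j(w)>h_S(w)$.

The *trivial design* has $h_i=0$ and $a_i(w)=w$ everywhere, and its only rest point is $0$. *Rescaling* a design to $(\theta h_i(\cdot/\theta),\theta a_i(\cdot/\theta))$, with $\theta>0$, multiplies its rest points by $\theta$ and preserves their violators.

**Proposition 4 (Realization).** Every design is realized by an SVM instance in $\mathbb R^d$ with type set $U$. That is, for each nonempty $S\subseteq U$, there is a bijection between $E(S)$ and the rest points of $S$ that preserves violators.

*Proof.* Put $b_i(w)=w-a_i(w)$. Rescale so that $h_i\le1$, $\|b_i\|\le1/2$, and $b_i(w)=0$ for $\|w\|\ge1/2$. Take the truncated cone

$$X=\{t(u+w):\tfrac12\le t\le3,\ w\in H,\ \|w\|\le1\}.$$

For $x=t(u+w)$, define

$$T(x,i)=\frac{u+b_i(w)}{(1+h_i(w))(1+\langle w,b_i(w)\rangle)}.$$

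The denominator lies in $[3/4,5/2]$, so (A3) holds with $\bar y=3u$.

The restriction $y\in X$ does not affect the minimizer. Indeed, the minimizer over $\mathbb R^d$ is a nonzero nonnegative combination of the $T(x,i)$, so it equals $t'(u+b)$ with $b\in H$ and $\|b\|\le1/2$. Comparison with $\bar y$ gives $t'\le3$, and feasibility gives $t'\ge3/5$.

By the KKT conditions, $x\in E(S)$ exactly when $x$ is feasible and lies in the cone generated by the active $T(x,i)$. Since $\langle x,T(x,i)\rangle=t/(1+h_i(w))$, this means that $t=1+h_S(w)$ and that $w$ lies in the convex hull of the $b_i(w)$ with $i\in S$ and $h_i(w)=h_S(w)$. The latter is the rest point condition, and every rest point has norm at most $1/2$. Finally, $j$ violates $x$ exactly when $1+h_j(w)>t$. ∎

### B. Splitting a Rest Point

The next result replaces the rest point of the trivial design by several. At each of them a prescribed set of types is raised above the others, and an arbitrary design on the remaining types is inserted.

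**Proposition 5 (Splitting).** Let $I\subseteq U$ with $|I|=d$. Let $\mathcal J$ be either

(a) the family of all nonempty subsets of $I$, in which case set $k=1$, or

(b) the family of all $k$-element subsets of $I$, for some $1\le k\le d$.

For each $J\in\mathcal J$, let $\mathcal D_J$ be a design on $U\setminus J$. Then there is a design on $U$ with the following property. If $S\neq\varnothing$ and $I\setminus S\in\mathcal J$, the rest points $w$ of $S$ map injectively to pairs $(J,z)$, where $J\in\mathcal J$, $J\cap S=\varnothing$, and $z$ is a rest point of $S$ in $\mathcal D_J$. The violators of $w$ are $J$ together with the violators of $z$.

*Proof.* Identify $I$ with the coordinates $1,\dots,d$. Let $\chi:H\to[0,1]$ be continuous and compactly supported, with $\chi(w)=1$ when $\max_iw_i-\min_iw_i\le2$. Let $w_{(k)}$ be the $k$th largest coordinate of $w$, and write $t_+=\max\{t,0\}$. For $i\in I$ define

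$$s_i=w_i-w_{(k)},\qquad\psi_i=s_i+\chi\min\{1,2(-s_i)_+\},\qquad a=\pi\psi,$$

$$h_i^0=\chi\,(1+2s_i)_+,\qquad a_i^0=a+d\,h_i^0\,\pi\mathbf 1_{\{i\}}.$$

For $i\notin I$ put $h_i^0=0$ and $a_i^0=a$. This is a design, since $\pi s=w$. We use three facts, each immediate from the formula for $\psi_i$.

- If $\psi_i=0$, then $s_i\in[-1,0]$.
- If $s_i\le0$, then $\psi_i\le\chi\min\{1+s_i,-s_i\}\le\chi/2$.
- If $s_i\le0$ and $\chi=1$, then $\psi_i=\min\{1+s_i,-s_i\}$.

*Step 1: the zeros of $a$ are the points $p_J=\pi\mathbf 1_J$ with $J\subseteq I$ and $|J|\ge k$.* These points are zeros by substitution. Conversely, if $a=0$, then all the $\psi_i$ are equal. Some $s_i$ is zero, so they all vanish. Thus every $s_i$ lies in $[-1,0]$, which gives $\chi=1$ and then $s_i\in\{0,-1\}$. At least $k$ of the $s_i$ are nonnegative, which proves the claim.

*Step 2: if $A\subseteq I$ has $1\le|A|\le d-k$ and $h_i^0(w)=\eta>0$ for all $i\in A$, then $0\notin\operatorname{conv}\{a_i^0(w):i\in A\}$.* Here $\chi>0$. On $A$, the $s_i$ share a value $\sigma>-1/2$, and the $\psi_i$ share a value $\psi_A$. If the claim fails, then

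$$\psi+d\eta\lambda=c\mathbf 1$$

for a scalar $c$ and a probability vector $\lambda$ supported on $A$. The largest entry of $\lambda$ gives $c\ge\psi_A+\eta$. Also $\psi_j=c$ for all $j\in I\setminus A$.

Suppose $\sigma\ge0$. Then $\psi_A\ge0$, so $c\ge\eta\ge\chi$. At least $d-k+1$ indices have $s_j\le0$, so one of them lies outside $A$. It gives $c\le\chi/2$, a contradiction.

Suppose $\sigma<0$. An index with $s_j=0$ lies outside $A$, so $c=0$. Hence every $s_j$ lies in $[-1,0]$, and $\chi=1$. Then $\psi_A=-\sigma>0$, contradicting $c\ge\psi_A+\eta$.

*Step 3: insertion.* Choose disjoint closed balls $B_J\subset H$ centered at $p_J$, $J\in\mathcal J$. Take them small enough that, on $B_J$, we have $\chi=1$, $|s_j|<1/4$ for $j\in J$, and $s_j<-1/2$ for $j\in I\setminus J$.

The map $a$ is injective on $B_J$. To see this, note that $\psi_j=|s_j|$ on $J$ and $\psi_j=1+s_j$ on $I\setminus J$. Since $\min_{j\in J}\psi_j=0$, the vector $a=\pi\psi$ determines $\psi$. The $s_j$ with $j\in J$ are all nonpositive in case (a) and all nonnegative in case (b). So $\psi$ determines $s$, and hence $w=\pi s$.

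On $B_J$, the types in $J$ have height above $1/2$, and every other type has height $0$ and field $a$. The compact set $a(\partial B_J)$ avoids $0$. Rescale $\mathcal D_J=(h_j^J,a_j^J)_j$ so that it is trivial on that set and its heights are below $1/2$. For $w\in B_J$ and $j\in U\setminus J$, set

$$h_j(w)=h_j^J(a(w)),\qquad a_j(w)=a_j^J(a(w)).$$

Keep $(h_j^0,a_j^0)$ in all other cases. The definitions agree on $\partial B_J$, so the result is a design.

*Step 4: the rest points.* Let $w$ be a rest point of $S$, where $I\setminus S\in\mathcal J$. Suppose some $i\in S$ has $h_i^0(w)>0$. Then the highest members of $S$ at $w$ were not modified in Step 3, and they lie in $S\cap I$. This set has at most $d-k$ elements, contradicting Step 2. Hence $h_i^0(w)=0$ for all $i\in S$.

If $w$ lay outside all the balls, every member of $S$ would have field $a(w)$. Step 1 would give $w=p_J$ with $|J|\ge k$, and $J\subseteq I\setminus S$ because the types in $J$ have positive height there. Such a $J$ belongs to $\mathcal J$, a contradiction.

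So $w\in B_J$ for some $J\in\mathcal J$, and $J\cap S=\varnothing$. By construction, $z=a(w)$ is a rest point of $S$ in the rescaled $\mathcal D_J$, and the violators are as stated. Step 3 gives injectivity. ∎

### C. Grouped Populations

**Proposition 6 (Two families of instances).** Let the finite type set $U$ consist of $r$ disjoint groups and any number of ungrouped types.

(i) Suppose the groups contain $n$ types in total. There is an SVM instance in which every nonempty $S$ with fewer than $d$ types from each group has $|E(S)|\le(2d)^n$. Each of its solutions is violated by all but at most $d-1$ types of each group.

(ii) Suppose each group has $d$ types, and fix $k_1,\dots,k_r\in\{0,\dots,d\}$. There is an SVM instance in which every nonempty $S$ that misses exactly $k_j$ types of group $j$, for all $j$, has $|E(S)|=1$. Its solution is violated by all the missed grouped types.

*Proof.* By Proposition 4 it suffices to construct designs.

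For (i), use induction on $n$. If every group has fewer than $d$ types, take the trivial design. Otherwise let $I$ consist of $d$ types of one group, so that $I\setminus S\ne\varnothing$ for every $S$ in question. Apply Proposition 5(a), taking for $\mathcal D_J$ the design already constructed on $U\setminus J$. The claim about violators is inherited. The number of rest points is at most

$$\sum_{\varnothing\ne J\subseteq I}(2d)^{n-|J|}=(2d)^n\left[\left(1+\tfrac1{2d}\right)^d-1\right]\le(2d)^n .$$

For (ii), use induction on $r$, starting from the trivial design. Let $I$ be the last group. If $k_r=0$, declare its types ungrouped. Otherwise apply Proposition 5(b) with $k=k_r$, taking $\mathcal D_J$ from the induction with $I\setminus J$ ungrouped. Only $J=I\setminus S$ is disjoint from $S$. So there is at most one rest point, and it has the stated violators. Proposition 1 shows that there is at least one. ∎

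## V. Case Study: Limits of Generalization for the Performative SVM

Below, "groups of mass $\alpha$" means that the grouped types share probability $\alpha$ equally and one ungrouped type carries the rest.

### A. Every Solution Can Be Unsafe

**Theorem 2 (No bound in terms of $N$ and $d$).** For all $d\ge2$, $N\ge1$ and $\delta\in(0,1)$, some SVM instance satisfies

$$\Pr\big(|E_N|<\infty,\ V_N^{\min}>1-\delta\big)\ge1-\delta .$$

*Proof.* Take $r\ge N^2/\delta$ groups of mass $1$, each with $b\ge d/\delta$ types, and apply Proposition 6(i). With probability at least $1-N^2/r$, no two panel members share a group. Then there are finitely many solutions, and each has risk at least $1-(d-1)/b$. ∎

### B. Sharpness of the Counting Bound

**Theorem 3 (Matching lower bound).** Let $d\ge2$, $M\ge1$, $\varepsilon\le1/4$, $\beta\le1/2$ and $\kappa=d\ln(2d)$. If

$$1\le N\le\frac{\Lambda}{512\,\kappa\,\varepsilon},$$

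then some SVM instance has $\Pr(\mathcal B_{M,\varepsilon})>\beta$. When $L\ge8\kappa\ell$, the same holds for $1\le N\le d\Lambda/(512\kappa\varepsilon)$.

*Proof.* Since $\beta\le1/2$, we have $\beta\le e^{-\ell/2}$. It suffices to obtain probability at least $e^{-\ell/16}$.

First suppose $L<8\kappa\ell$. As $\Lambda\le L$, we have $\varepsilon N\le\ell/64$. Take two types, both with field $w$. One has height zero. The other has positive height at the origin and probability $2\varepsilon$. The solution is always unique, and it has risk $2\varepsilon$ when the panel misses the second type. This has probability $(1-2\varepsilon)^N\ge e^{-4\varepsilon N}\ge e^{-\ell/16}$.

Now suppose $L\ge8\kappa\ell$ and $N\le d\Lambda/(512\kappa\varepsilon)$. Put $r=\lfloor(\ln M)/(2\kappa)\rfloor$. Since $\ln M=L-\ell\ge L/2$, we have $r\ge L/(8\kappa)\ge\ell$. Apply Proposition 6(i) to $r$ groups of mass $2\varepsilon$, each with $2d$ types. If no $d$ panel members share a group, there are at most $(2d)^{2dr}\le M$ solutions, and each has risk at least $2\varepsilon(d+1)/(2d)>\varepsilon$. It remains to bound the probability of this event, and we may assume $N\ge d$.

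The mean number of draws per group is $\mu=2\varepsilon N/r$. From $\Lambda\le8\kappa r(\ell/r)^{1/d}$ we obtain

$$\mu\le\frac d{32}\left(\frac\ell r\right)^{1/d}\le\frac d{32}.$$

For each set of $d$ panel members, the event that they share a group has probability $q=r(2\varepsilon/r)^d$. It is mutually independent of all but at most $\Delta=d\binom{N-1}{d-1}$ of the other such events. Using $d^{d-1}/(d-1)!=d^d/d!\le e^{d-1}$,

$$q\Delta\le\frac{d\mu^{d-1}}{(d-1)!}\le d\left(\frac e{32}\right)^{d-1}<\frac14 .$$

The Lovász local lemma [15] states that if $q\le z(1-z)^\Delta$ for some $z\in[0,1)$, then none of the events occurs with probability at least $(1-z)^{\binom Nd}$. The choice $z=2q$ is admissible, and it gives

$$(1-2q)^{\binom Nd}\ge\exp\left(-\frac{4r\mu^d}{d!}\right)\ge\exp\left(-4\ell\left(\frac e{32}\right)^d\right)\ge e^{-\ell/16}.\qquad∎$$

Theorems 1 and 3 give the rate stated in the abstract. The second construction has $2dr+1$ types, so its violation sets have VC dimension at most $2dr+1$. Hence the exponent of $D$ in Corollary 2 is also optimal.

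### C. The Tail of a Unique Solution

**Theorem 4 (Uniqueness does not give the classical tail).** For all $d\ge2$, $N\ge1$ and $\varepsilon\le1/2$, some SVM instance satisfies

$$\Pr(\mathcal B_{1,\varepsilon})\ge\tfrac12(d+1)^{-\lceil8\varepsilon N/d\rceil}.$$

*Proof.* Take $r=\lceil8\varepsilon N/d\rceil$ groups of mass $2\varepsilon$, each with $d$ types. The expected number of grouped draws is $2\varepsilon N\le rd/4$. By Markov's inequality, with probability at least $1/2$ the panel misses more than $rd/2$ grouped types.

The vector counting the missed types in each group takes at most $(d+1)^r$ values. So some value $(k_1,\dots,k_r)$ with $\sum_jk_j>rd/2$ has probability at least $\frac12(d+1)^{-r}$. Apply Proposition 6(ii) to this value. Whenever it occurs, the solution is unique and has risk at least $2\varepsilon\sum_jk_j/(rd)>\varepsilon$. ∎

The classical bound (1) is at most $e^{-\varepsilon N}$ times a polynomial in $N$. It therefore fails for unique self-consistent solutions when $d>8\ln(d+1)$ and $N$ is large.

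For $\beta\le(d+1)^{-4}$, Theorem 4 shows that confidence $1-\beta$ requires

$$N\ge\frac{d\ln(1/\beta)}{16\,\varepsilon\ln(d+1)}.$$

This matches Corollary 1 up to a factor $O(\ln d)$. Without feedback, order $(d+\ln(1/\beta))/\varepsilon$ scenarios suffice.

### D. Selecting a Safe Solution

For $M>1$, Theorem 1 does not say which solution is safe. Identifying one takes order $(\ln M)/\varepsilon$ agents, although these need not enter the scenario program.

**Proposition 7 (Cost of selection).**

(i) Under (2), let $\hat x\in E_N$ have the fewest violators among $m\ge3L/\varepsilon$ fresh agents. Then $\Pr(|E_N|\le M,\ V(\hat x)>4\varepsilon)\le2\beta$.

(ii) Let $d\ge2$, $\varepsilon\le1/8$ and $M=(2d)^{2dr}$ for an integer $r\ge1$. There is an SVM response map with the following property. Consider any rule that knows this map, observes the types of at most $r/(32\varepsilon)$ agents including the panel, and returns $\hat x\in E_N$. For some type distribution, $|E_N|\le M$ almost surely and $\Pr(V(\hat x)>\varepsilon)\ge2/7$.

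*Proof.* (i) By Chernoff's bounds, a solution with risk at most $\varepsilon$ has more than $2\varepsilon m$ violators with probability at most $e^{-\varepsilon m/3}$. A solution with risk above $4\varepsilon$ has at most $2\varepsilon m$ violators with probability at most $e^{-\varepsilon m/2}$. The union bound over at most $M$ solutions is $Me^{-L}\le\beta$. Now apply Theorem 1.

(ii) Use Proposition 6(i) with $r$ groups of $2d$ types and one ungrouped type. In each group, independently choose a uniformly random hidden type and give it probability $8\varepsilon/r$. Give the remaining mass to the ungrouped type. Every panel then has at most $M$ solutions.

The expected number of observed groups is at most $r/4$. Given the observations, the hidden type of an unobserved group is uniform, so it violates $\hat x$ with probability at least $1/2$. The fraction $Z$ of hidden types violating $\hat x$ thus has $\mathbb EZ\ge3/8$. Since $Z\le1$, this gives $\Pr(Z>1/8)\ge2/7$. As $V(\hat x)\ge8\varepsilon Z$, some choice of hidden types proves the claim. ∎

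## VI. Conclusions

Self-consistency on a panel does not by itself protect the population once the decision has two coordinates. Counting the self-consistent solutions of the observed problem does give a guarantee, and we determined its sample size up to constants for every fixed dimension.

The dependence of these constants on $d$ is settled within a factor $O(\ln d)$ in two regimes: $M=1$ with small $\beta$, and $L/\ell\ge\max\{e^d,8\kappa\}$. Elsewhere our bounds differ by a factor of at most $O(d^2\ln d)$, and we have not closed these gaps. The hard instances have finitely many types and depend on the target parameters. Their responses are continuous but are not subject to a uniform Lipschitz bound, so more structured response models may admit better guarantees.
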